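\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{On Decoupled Time-Varying Control Barrier Functions: Local Rigidity and Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies time-varying Control Barrier Functions (CBFs) that consist of a function computed offline and finitely many time signals adapted to a known motion of the constraint. We consider smooth systems with compact input sets on a finite horizon, and a smooth constraint with $d$ parameters that move at bounded speed. Near a regular boundary point at which the constraint can both outrun the system and be outrun by it, we prove a dichotomy. If the constraint is locally uniformly time-varying, and the largest rate of ascent of its state-dependent part depends only on the value of that part, then one signal recovers the maximal safe set locally. Otherwise, no finite number of signals depending continuously on the motion does so, and accuracy $\eps$ requires $\Omega(\eps^{-1/2})$ bits. The bound rises to $\Omega(\eps^{-(1-2^{-r})})$, where $r\le d$ is a rank computed from the constraint and the dynamics. For constraints of relative degree at least two with nonvanishing parameter gradient, we construct CBFs with $O(\eps^{-(1-2^{-d})})$ signals. If $r=d$, their number of bits is optimal up to a logarithmic factor. For an acceleration-controlled vehicle avoiding a moving ball, the exponent is $3/4$ in the plane and $7/8$ in space.
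\end{abstract}

\begin{IEEEkeywords}
Control Barrier Functions, Time-Varying Constraints, Viability, Fundamental Limitations, Convex Approximation
\end{IEEEkeywords}

\section{Introduction}

Control Barrier Functions (CBFs) certify that a system can satisfy a state constraint with the inputs available to it~\cite{Ames}. When the constraint moves, the certificate has to move with it. For one known motion, the maximal safe set can be computed by reachability analysis~\cite{Fisac}, but the computation must be repeated whenever the motion changes. Several approaches therefore fix one function offline and let a few signals account for the motion. Examples are time-dependent offsets for temporal logic tasks~\cite{Lindemann}, parameter-conditioned value functions~\cite{Borquez}, and neural CBFs that take the state of an obstacle as an argument~\cite{Derajic}.

Wiltz and Dimarogonas~\cite{WD} develop the theory of the simplest such design, the \emph{uniformly time-varying} CBF
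\begin{equation}\label{eq:uniform}
B(t,x)=b(x)+\bm\lambda(t).
\end{equation}
They observe that the decoupling may be conservative, and they ask which other classes of time-varying CBFs permit it. We take up both questions for all designs of the form
\begin{equation}\label{eq:design}
B(t,x)=F(x,\bm\lambda(t)),\qquad \bm\lambda(t)\in\R^k,
\end{equation}
where $F$ is independent of the motion and $\bm\lambda$ may use full knowledge of it.

The setting is a smooth system with compact input set, a finite horizon, and a smooth constraint $h(x,p)\ge0$ whose parameter $p\in\R^d$ moves at bounded speed. We call a regular boundary point \emph{contested} if the constraint can approach faster than the system can escape, and can also move so that the system escapes. Write
\[
\kappa_r:=1-2^{-r}.
\]
The paper makes three contributions.
\begin{enumerate}
\item Near a contested point, no design~\eqref{eq:design} with continuous dependence on the motion recovers the maximal safe set unless one of the form~\eqref{eq:uniform} already does. We characterize when this happens (Theorem~\ref{thm:rigid}). Thus, for exact recovery near such points, there are no further classes.
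\item We attach a rank $r\le d$ to almost every contested point. If $r\ge1$, recovering the safe set up to a margin $\eps$ requires signals that carry $\Omega(\eps^{-\kappa_r})$ bits, whatever $F$ is (Theorem~\ref{thm:lower}). No control-affine structure or regularity of optimal inputs is assumed.
\item For constraints of relative degree at least two with $\nabla_ph\neq0$ on the boundary, we construct CBFs with $O(\eps^{-\kappa_d})$ signals (Theorem~\ref{thm:upper}). This determines the optimal exponent when $r=d$, independently of the state dimension. The construction rests on a sharp bound for approximating the convex hull of a curve (Lemma~\ref{lem:hull}).
\end{enumerate}

The closest earlier results differ in what they measure. Liu and Ozay~\cite{LiuOzay} study how invariant sets of discrete-time systems grow with the length of the preview. Here the preview is complete, and the question is how far it can be compressed. Uniform sampling of an obstacle's motion, as in~\cite{Vaskov}, uses on the order of $\eps^{-1}$ time samples. Cohen et al.~\cite{Cohen} reduce infinitely many barrier constraints to finitely many while preserving invariance. Known complexity bounds for value functions~\cite{Gaubert,Ancona} have exponents that grow with the state dimension. Classical polytope approximation~\cite{Dudley,BI} uses $O(\eps^{-d/2})$ facets or vertices in $\R^{d+1}$, and hulls of smooth trajectories are computed in~\cite{Ciripoi}. To our knowledge, neither the dichotomy nor the exponent $\kappa_d$ has appeared before. The question behind Theorem~\ref{thm:rigid} is analogous to that of finite-dimensional realizations of interest rate models~\cite{Bjork}.

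\emph{Notation:} Trajectories are written in boldface, $\|\cdot\|$ is the Euclidean norm, $e_1$ is the first unit vector, and $\#S$ is the cardinality of $S$. Smooth means $C^\infty$. The letter $C$ denotes positive constants that may change from line to line. They may depend on the problem data, but not on the motion of the constraint or on any accuracy parameter.

\section{Preliminaries}

Consider the system and the constraint
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\quad u\in\calU,\qquad h(\bm x(t),\bm p(t))\ge0,
\end{equation}
with $x\in\R^n$, $p\in\R^d$ and $d\ge1$. The following is assumed throughout.

\begin{assumption}
The set $\calU$ is a nonempty compact subset of a Euclidean space, $f$ and $h$ are smooth, and $\|f(x,u)\|\le C(1+\|x\|)$ for $u\in\calU$.
\end{assumption}

Inputs are piecewise continuous and right-continuous. We write $\bm\varphi(s;t,x,\bm u)$ for the state at time $s$ on the trajectory through $x$ at time $t$.

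Fix a speed limit $v>0$. A \emph{task} consists of compact sets $\calX\subset\R^n$ and $\calP\subset\R^d$ and a horizon $T>0$. The set $\calX$ is the region on which the certificate must be valid, and trajectories may leave it. A \emph{schedule} is a $v$-Lipschitz function $\bm p:[0,T]\to\calP$. Its safety value is
\[
V_{\bm p}(t,x):=\sup_{\bm u}\min_{s\in[t,T]}h\big(\bm\varphi(s;t,x,\bm u),\bm p(s)\big),
\]
and $\{V_{\bm p}(t,\cdot)\ge0\}$ is the \emph{maximal safe set} at time $t$.

\begin{definition}[Decoupled Design]
A \emph{design of order $k$} consists of a function $F:\R^n\times\R^k\to\R$ and of a signal $\bm\lambda_{\bm p}:[0,T]\to\R^k$ for each schedule $\bm p$. Put $B_{\bm p}(t,x):=F(x,\bm\lambda_{\bm p}(t))$. The design is \emph{$\eps$-tight} if, for all schedules and all $(t,x)\in[0,T]\times\calX$,
\begin{equation}\label{eq:tight}
V_{\bm p}(t,x)>\eps\ \Rightarrow\ B_{\bm p}(t,x)\ge0\ \Rightarrow\ V_{\bm p}(t,x)\ge0 .
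\end{equation}
It is \emph{lossless} if~\eqref{eq:tight} holds with $\eps=0$.
\end{definition}

One real number can encode an entire schedule, so the order alone does not measure complexity. We use three standard notions that exclude such encodings.

\begin{definition}
The \emph{information} of a design is
\[
\sup_{t\in[0,T]}\log_2\#\{\bm\lambda_{\bm p}(t)\mid\bm p\text{ a schedule}\}.
\]
The design is \emph{continuous} if, for every $t$, the map $\bm p\mapsto\bm\lambda_{\bm p}(t)$ is continuous in the uniform norm. Its \emph{VC dimension} is the supremum of $\#Z$ over finite sets $Z\subseteq\calX$ all of whose subsets have the form $\{x\in Z\mid F(x,\lambda)\ge0\}$.
\end{definition}

The VC dimension is finite, for example, when $F$ is a polynomial or a ReLU network~\cite{GJ}. Our lower bounds use only~\eqref{eq:tight}. Our construction also has the following property, a finite-horizon version of~\cite[Def.~3]{WD} in which piecewise differentiability in time is replaced by piecewise Lipschitz continuity.

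\begin{definition}[Time-Varying CBF]\label{def:cbf}
A function $B$ is a \emph{time-varying CBF in the Dini sense} on $\calX$ if it is locally Lipschitz between finitely many switching times, jumps only upward on $\calX$ at these times, and satisfies
\[
\sup_{u\in\calU}dB(t,x;1,f(x,u))\ge-\alpha(B(t,x))
\]
on $[0,T)\times\calX$. Here $\alpha$ is strictly increasing and continuous with $\alpha(0)=0$, and the one-sided directional derivative $dB$ is required to exist.
\end{definition}

\section{Limits of Decoupled Designs}

We first introduce the quantity that governs the complexity, then state the two main results of this section and prove them.

\subsection{Contested Points and Their Rank}

The largest rate at which the system can increase $h$ is the locally Lipschitz function
\[
H(x,p):=\max_{u\in\calU}\nabla_xh(x,p)\cdot f(x,u).
\]
Define
\[
\nu(x,p):=\big(H(x,p),\nabla_ph(x,p)\big)\in\R^{1+d}
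\]
and $\Sigma_p:=\{x\mid h(x,p)=0\}$. If the parameter moves with velocity $w$, the best achievable rate of change of $h$ is $\nu\cdot(1,w)$.

\begin{definition}
A point $(x_0,p_0)$ is \emph{contested} if
\[
h=0,\qquad \nabla_xh\ne0,\qquad |H|<v\|\nabla_ph\|
\]
at that point. If the restriction of $H(\cdot,p_0)$ to $\Sigma_{p_0}$ is differentiable at $x_0$, the \emph{rank} of the point is the rank of the differential at $x_0$ of
\[
\Sigma_{p_0}\ni x\mapsto\nu(x,p_0)/\|\nu(x,p_0)\| .
\]
A task \emph{surrounds} the point if it lies in the interior of $\calX\times\calP$.
\end{definition}

The rank is at most $d$. By Rademacher's theorem, it is defined at almost every contested point of each $\Sigma_p$.

\begin{remark}
The opposite strict inequalities give locally trivial problems. If $H>v\|\nabla_ph\|$, then $V_{\bm p}(t,x)=h(x,\bm p(t))$ for small tasks. If $H<-v\|\nabla_ph\|$, then $V_{\bm p}$ depends on the schedule only through $\bm p(T)$.
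\end{remark}

\subsection{Rigidity and Lower Bound}

\begin{theorem}[Local Rigidity]\label{thm:rigid}
Let $(x_0,p_0)$ be contested. Consider the condition that, near this point,
\begin{equation}\label{eq:normal}
\begin{gathered}
h(x,p)=\omega(x,p)\big(b(x)+\gamma(p)\big),\\
\max_{u\in\calU}\nabla b(x)\cdot f(x,u)=\psi(b(x))
\end{gathered}
\end{equation}
for some smooth functions $b$, $\gamma$ and $\omega>0$ and some Lipschitz function $\psi$.
\begin{enumerate}
\item[(a)] If the condition holds, every surrounding task with sufficiently small $\calX$, $\calP$ and $T$ has a lossless continuous design of the form~\eqref{eq:uniform}. It also has $\eps$-tight designs of this form with information $O(\log(1/\eps))$.
\item[(b)] If the condition fails, no surrounding task has a lossless design that is continuous or of finite VC dimension. Moreover, for each such task and all small $\eps>0$, every $\eps$-tight design has information at least $C^{-1}\eps^{-1/2}$.
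\end{enumerate}
\end{theorem}

\begin{remark}
The first line of~\eqref{eq:normal} says that the constraint is uniformly time-varying. The second says that the system can cross a level set of $b$ equally fast at all of its points. For a unit-speed point on a Riemannian manifold, such functions are called transnormal~\cite{Wang}.
\end{remark}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let a task surround a contested point of rank $r\ge1$. For all small $\eps>0$, every $\eps$-tight design has information and VC dimension at least $C^{-1}\eps^{-\kappa_r}$. If the design is continuous, its order is at least $C^{-1}\eps^{-\kappa_r}$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct many states whose safety can be switched on and off independently by small changes of one schedule. We begin with suitable coordinates.

Let $\nu_0:=\nu(x_0,p_0)$, and let $A$ be the differential of $\nu(\cdot,p_0)$ along $\Sigma_{p_0}$ at $x_0$. The restriction of $A^T$ to $\nu_0^\perp$ has rank $r$. Since the point is contested, the vectors $(1,w)\in\nu_0^\perp$ with $\|w\|<v$ span $\nu_0^\perp$. Hence one of them, say $(1,w_1)$, is not annihilated by $A^T$. Choose $(0,w_2),\dots,(0,w_r)\in\nu_0^\perp$ so that the images of all $r$ vectors under $A^T$ are linearly independent. Choose $w_0$ with $\nabla_ph(x_0,p_0)\cdot w_0=1$, and set
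\[
P(y,c):=p_0+\textstyle\sum_{j=1}^ry_jw_j-cw_0 .
\]
We write $y=(y_1,y')$. The coordinate $y_1$ will also serve as time.

By the implicit function theorem, near $(x_0,0,0)$ we have
\begin{equation}\label{eq:chart}
h(x,P(y,c))=\omega_0(x,y,c)\big(g(x,y)-c\big)
\end{equation}
with smooth $g$ and $\omega_0$, where $\frac12\le\omega_0\le2$ and $g(x_0,0)=0$. Define
\begin{align*}
G(x,y)&:=\max_{u\in\calU}\nabla_xg(x,y)\cdot f(x,u),\\
\vartheta(x,y)&:=\nabla_yg(x,y)+G(x,y)e_1 .
\end{align*}
For $x\in\Sigma_{p_0}$, the components of $\omega_0\vartheta(x,0)$ are $\nu\cdot(1,w_1)$ and $\nu\cdot(0,w_j)$ for $j\ge2$. Thus $\vartheta(x_0,0)=0$, and the differential of $\vartheta(\cdot,0)$ along $\Sigma_{p_0}$ at $x_0$ is onto $\R^r$. Consequently, there is a smooth map $X$ from a neighborhood of the origin in $\R^{1+r}$, with points $\xi=(\xi_0,\xi')$, into $\R^n$ such that $X(0)=x_0$ and
\begin{equation}\label{eq:X}
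g(X(\xi),0)=\xi_0,\qquad D_{\xi'}\vartheta(X(0,\xi'),0)\big|_{\xi'=0}=I_r .
\end{equation}

For $\rho>0$, let $\calY:=[0,\rho]\times[-\rho,\rho]^{r-1}$. A \emph{jet} is a triple $(y,c,\theta)\in\R^r\times\R\times\R^r$. Given $K>0$, its \emph{paraboloid} is
\[
\Pi(\tilde y):=c+\theta\cdot(\tilde y-y)-K\|\tilde y-y\|^2 .
\]
The first lemma shows that many jets describe the best evasive maneuver of some state. Optimal inputs may be irregular, so we obtain a set of positive measure rather than an open set.

\begin{lemma}\label{lem:jets}
There are constants $K$ and $C$ such that, for every small $\rho$, there is a compact set $\calG$ of jets with positive Lebesgue measure and the following properties. Each $(y,c,\theta)\in\calG$ satisfies $y\in\calY$ and $|c|+\|\theta\|\le C\rho$, and there is a state $x$ with $\|x-x_0\|\le C\rho$ such that
\begin{enumerate}
\item[(i)] $g(\bm\varphi(y_1;0,x,\bm u),y)\le c$ for every input $\bm u$;
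\item[(ii)] for every $\eta>0$, some input $\bm u$ satisfies
\[
g(\bm\varphi(\tilde y_1;0,x,\bm u),\tilde y)\ge\Pi(\tilde y)-\eta\qquad\forall\tilde y\in\calY .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, constants are independent of $\rho$. Define
\[
W(\xi,y):=\sup_{\bm u}g\big(\bm\varphi(y_1;0,X(\xi),\bm u),y\big),
\]
and let $\Omega$ be the box given by $0<y_1<\rho^2$ and by all other coordinates of $(\xi,y)$ lying in $(-\rho,\rho)$.

\emph{Step 1 (a lower paraboloid).} Let $(\xi,y)\in\Omega$. Suppose an input steers $X(\xi)$ to $\bar x$ at time $y_1$, and continue it by a constant maximizer in $G(\bar x,y)$. The resulting trajectory satisfies, for all $s\in[0,\rho]$,
\[
\nabla_xg(\bar x,y)\cdot(\bm x(s)-\bar x)\ge(s-y_1)G(\bar x,y)-C|s-y_1|^2 .
\]
For $s>y_1$, this follows from the choice of the input. For $s<y_1$, it holds for every input, because $G$ is the largest rate of ascent. Taylor's formula now gives a constant $K$ such that, on $\calY$,
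\begin{equation}\label{eq:parab}
g(\bm x(\tilde y_1),\tilde y)\ge g(\bar x,y)+\vartheta(\bar x,y)\cdot(\tilde y-y)-K\|\tilde y-y\|^2 .
\end{equation}

Apply this to a maximizing sequence for $W(\xi,y)$ whose endpoints converge to some $\bar x_\infty$. Then $W(\xi,\cdot)$ lies above the paraboloid of the jet $(y,W(\xi,y),\vartheta(\bar x_\infty,y))$ and touches it at $y$. If $W$ is differentiable at $(\xi,y)$, it follows that $\vartheta(\bar x_\infty,y)=\nabla_yW(\xi,y)$. Hence the jet
\[
\calJ(\xi,y):=\big(y,W(\xi,y),\nabla_yW(\xi,y)\big)
\]
satisfies (i) and (ii) with $x=X(\xi)$. The size bounds hold because $g$ and $\vartheta$ are Lipschitz and vanish at $(x_0,0)$. It remains to find a compact set of positive measure in the image of $\calJ$.

\emph{Step 2 (semiconvexity).} We rescale time, as is customary for value functions~\cite{CS}. For an input on $[0,1]$, let $\dot{\bm x}=y_1f(\bm x,\bm u)$ with $\bm x(0)=X(\xi)$, and put
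\[
Q_{\bm u}(\xi,y):=\int_0^1\nabla_xg(\bm x(s),y)\cdot f(\bm x(s),\bm u(s))\,ds .
\]
These functions are bounded in $C^2$, uniformly in $\bm u$, on a fixed neighborhood of the origin. Therefore $Q:=\sup_{\bm u}Q_{\bm u}$ is Lipschitz there, and $Q+C\|\cdot\|^2$ is convex. For $y_1>0$,
\[
W(\xi,y)=g(X(\xi),y)+y_1Q(\xi,y).
\]
Moreover, $Q(\xi,0)=G(X(\xi),0)$. So the restriction of $Q$ to the $\xi'$-subspace is differentiable at the origin; call its gradient $a$. Every limit of gradients of $Q$ at points tending to the origin is a subgradient there, and its $\xi'$-part must equal $a$. Thus $\nabla_{\xi'}Q\to a$ as $\rho\to0$, uniformly over the points of $\Omega$ where $Q$ is differentiable.

By Alexandrov's theorem~\cite[Thm.~13.51]{RW}, $\nabla Q$ is differentiable, relative to its domain, almost everywhere. At such points,
\begin{align*}
\nabla_\xi W&=\nabla_\xi[g(X(\xi),y)]+y_1\nabla_\xi Q,\\
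D_\xi\nabla_yW&=D_\xi[\nabla_yg(X(\xi),y)]+e_1\nabla_\xi Q^T+y_1D_\xi\nabla_yQ .
\end{align*}
By~\eqref{eq:X}, as $\rho\to0$ this gives
\begin{equation}\label{eq:jac}
D_\xi\begin{bmatrix}W\\ \nabla_yW\end{bmatrix}
=\begin{bmatrix}1&0\\ O(1)&I_r\end{bmatrix}+o(1)+\begin{bmatrix}0\\ y_1D_\xi\nabla_yQ\end{bmatrix}.
\end{equation}

\emph{Step 3 (positive measure).} Along a coordinate line, the corresponding partial derivative of $Q+C\|\cdot\|^2$ is bounded and monotone. Hence the diagonal entries of its Hessian have mean at most $C/\rho$ over $\Omega$, except for the $y_1$-entry, whose mean is at most $C/\rho^2$. Positive semidefiniteness and the Cauchy--Schwarz inequality bound the mean of $\|D_\xi\nabla_yQ\|$ by $C\rho^{-3/2}$. Since $y_1<\rho^2$, the last term in~\eqref{eq:jac} has mean norm at most $C\rho^{1/2}$. For small $\rho$, the differential of $\calJ$ is therefore invertible on a set $E\subseteq\Omega$ of positive measure.

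For $j\in\mathbb N$, let $E_j$ consist of those $z\in E$ for which $\|\calJ(z')-\calJ(z)\|\ge\|z'-z\|/j$ whenever $z'\in E$ and $\|z'-z\|<1/j$. These sets cover $E$. They are measurable because $\calJ$ is continuous on its domain. Some $E_j$ thus contains a compact set of positive measure and diameter less than $1/j$. On this set $\calJ$ has a Lipschitz inverse, so its compact image $\calG$ has positive measure.
\end{proof}

The second lemma provides many well-separated jets that can be visited at bounded speed. It uses $r$ nested scales.

\begin{lemma}\label{lem:lattice}
Let $K>0$ and $\varsigma\in(0,1]$. For all small $\delta>0$, there are at least $4^{-r}\delta^{-\kappa_r}$ jets $(y^i,c^i,\theta^i)$, lying in a bounded set independent of $\delta$, such that for $i\ne j$
\begin{equation}\label{eq:sep}
\|(y^i-y^j)'\|\le\varsigma|y^i_1-y^j_1|,\qquad \Pi_i(y^j)\ge c^j+\delta .
\end{equation}
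\end{lemma}

\begin{proof}
Let $s_l:=\delta^{\kappa_l}$ for $l=0,\dots,r$. Then $s_0=1$ and $s_l^2=\delta s_{l-1}$, and $s_l\le s_{l-1}/2$ for small $\delta$. Put $\beta:=\varsigma/(2\sqrt r)$. For integers $0\le k_l\le s_{l-1}/(4s_l)$, $l=1,\dots,r$, define
\[
y_1:=\textstyle\sum_{l=1}^rk_ls_l,\qquad y_l:=\beta k_ls_l\quad(l\ge2).
\]
There are at least $4^{-r}/s_r$ such integer vectors.

Take two of them, write $\Delta$ for differences, and let $l_0$ be the first index at which they differ. Since $\sum_{l>l_0}s_{l-1}/4\le s_{l_0}/2$, we have $|\Delta y_1|\ge|\Delta k_{l_0}|s_{l_0}/2$. It follows that $|\Delta k_l|s_l\le2|\Delta y_1|$ for all $l$, which gives the first inequality in~\eqref{eq:sep}.

Next, define
\[
\Theta(y):=y_1^2+\sum_{l=2}^r\frac{y_l^2}{\beta^2s_{l-1}}+K\|y\|^2,
\]
and set $c^i:=-\Theta(y^i)$ and $\theta^i:=-\nabla\Theta(y^i)$. The jets are uniformly bounded because $k_ls_l\le s_{l-1}/4$. Moreover,
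\[
\Pi_i(y^j)-c^j=(\Delta y_1)^2+\delta\textstyle\sum_{l=2}^r(\Delta k_l)^2 .
\]
If the sum is nonzero, this is at least $\delta$. Otherwise only $k_1$ differs, and $(\Delta y_1)^2\ge s_1^2=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\|w_1\|<v$, we can fix $\varsigma\in(0,1]$ such that $P(\bm y(t),\bm c(t))$ has speed at most $v$ whenever $\bm y_1(t)=t$ and both $\bm y'$ and $\bm c$ are $\varsigma$-Lipschitz. Fix $\rho<T$ so small that Lemma~\ref{lem:jets} applies, that $\|\nabla\Pi\|\le\varsigma/8$ on $\calY$ for all jets in $\calG$, and that the $C\rho$-neighborhoods used below lie in $\calX$, $\calP$ and the domain of~\eqref{eq:chart}. Let $\delta:=16\eps\le\rho$.

We first move a fixed fraction of the jets of Lemma~\ref{lem:lattice} into $\calG$. For $(a,a_0,a_1)\in\R^r\times\R\times\R^r$, the transformation
\[
(y,c,\theta)\mapsto(y+a,\ c+a_1\cdot y+a_0,\ \theta+a_1)
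\]
preserves~\eqref{eq:sep}. For a fixed jet, its image is a measure-preserving affine function of $(a,a_0,a_1)$. So the parameters that send this jet into $\calG$ form a set with the measure of $\calG$. All these sets lie in one ball independent of $\delta$. Averaging over this ball yields $N\ge C^{-1}\eps^{-\kappa_r}$ jets in $\calG$ that satisfy~\eqref{eq:sep}. Let $x^1,\dots,x^N$ be their states from Lemma~\ref{lem:jets}.

By~\eqref{eq:sep} and the bound on $\nabla\Pi$,
\begin{equation}\label{eq:slope}
|c^i-c^j|+\delta\le\tfrac\varsigma8\|y^i-y^j\|\le\tfrac\varsigma4|y_1^i-y_1^j|\qquad(i\ne j).
\end{equation}
For $\sigma\in[-1,1]^N$, let $(\bm y(t),\bm c(t))$ be the polygonal curve with $\bm y_1(t)=t$ through the vertices $(y^j,c^j+\sigma_j\delta/2)$, taken in order of time. Extend it to $[0,\rho]$ by freezing $\bm y'$ before the first and after the last vertex, and letting $\bm c$ fall with slope $\varsigma$ away from these vertices. Set $t_0:=T-\rho$ and
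\[
\bm p^\sigma(t_0+t):=P(\bm y(t),\bm c(t)),
\]
with $\bm p^\sigma$ constant before $t_0$. By~\eqref{eq:sep} and~\eqref{eq:slope}, this is a schedule. It depends continuously on $\sigma$.

If $\sigma_i=1$, then $\bm c(y_1^i)=c^i+\delta/2$. Property~(i) and~\eqref{eq:chart} give $V_{\bm p^\sigma}(t_0,x^i)\le-\delta/4<0$.

If $\sigma_i=-1$, then by~\eqref{eq:sep} every vertex lies at least $\delta/2$ below $\Pi_i$. So do the edges, because $\Pi_i$ is concave, and the two end pieces, because $\|\nabla\Pi_i\|\le\varsigma$. Property~(ii) with $\eta=\delta/4$ and~\eqref{eq:chart} give $V_{\bm p^\sigma}(t_0,x^i)\ge\delta/8>\eps$.

Every $\eps$-tight design therefore satisfies
\begin{equation}\label{eq:shatter}
\begin{aligned}
\sigma_i=-1&\ \Rightarrow\ F(x^i,\bm\lambda_{\bm p^\sigma}(t_0))\ge0,\\
\sigma_i=1&\ \Rightarrow\ F(x^i,\bm\lambda_{\bm p^\sigma}(t_0))<0 .
\end{aligned}
\end{equation}
Taking $\sigma\in\{-1,1\}^N$ shows that the information and the VC dimension are at least $N$.

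For the last claim we use the antipodal argument of~\cite{DHM}. If the design is continuous and $k<N$, the Borsuk--Ulam theorem gives $\sigma$ on the boundary of $[-1,1]^N$ with $\bm\lambda_{\bm p^\sigma}(t_0)=\bm\lambda_{\bm p^{-\sigma}}(t_0)$. Since $|\sigma_i|=1$ for some $i$, this contradicts~\eqref{eq:shatter}.
\end{proof}

\begin{remark}
The proof uses only the last $\rho$ time units, during which all trajectories stay near $x_0$. The bound thus persists under further time-invariant state or terminal constraints that hold strictly at $x_0$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:rigid}}

\begin{proof}
(a) Choose the task so small that its trajectories and parameters stay in a compact neighborhood on which~\eqref{eq:normal} holds. Extend $\psi$ to a Lipschitz function on $\R$, and let $\Phi_s$ be the flow of $\dot\beta=\psi(\beta)$.

By comparison, every trajectory satisfies $b(\bm x(s))\le\Phi_{s-t}(b(\bm x(t)))$. An input that maximizes $\nabla b\cdot f$ at sampling times with spacing $\tau$ and is held in between attains this bound up to $C\tau$, uniformly in $s$. Hence the safety value for the constraint $b+\gamma\ge0$ is
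\[
\tilde V(t,x)=\min_{s\in[t,T]}\big[\Phi_{s-t}(b(x))+\gamma(\bm p(s))\big].
\]
As $\omega$ is bounded above and away from zero, $V_{\bm p}$ and $\tilde V$ have the same sign and comparable magnitudes. Define
\begin{equation}\label{eq:lambda}
\bm\lambda_{\bm p}(t):=-\max_{s\in[t,T]}\Phi_{t-s}\big(-\gamma(\bm p(s))\big).
\end{equation}
The flow is increasing, so $\tilde V(t,x)\ge0$ if and only if $b(x)+\bm\lambda_{\bm p}(t)\ge0$. This design is lossless and continuous.

The flow is also Lipschitz, so $V_{\bm p}>\eps$ implies $b+\bm\lambda_{\bm p}>\eps/C$. Rounding $\bm\lambda_{\bm p}$ down to a multiple of $\eps/C$ gives an $\eps$-tight design with $O(1/\eps)$ signal values.

(b) Suppose every neighborhood of $(x_0,p_0)$ contains a contested point of positive rank. Then all claims follow from Theorem~\ref{thm:lower}, since $\kappa_r\ge1/2$ and a lossless design is $\eps$-tight for every $\eps$. It suffices to derive~\eqref{eq:normal} in the remaining case.

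All nearby points with $h=0$ are contested. So, for each nearby $p$, the Lipschitz map $\nu/\|\nu\|$ has zero differential almost everywhere on $\Sigma_p$ near $x_0$, and is locally constant there. After a rotation in $\R^d$, write $p=(a,\bar p)$ with $\partial_ah>0$. Locally,
\[
h=\omega_1\big(g(x,\bar p)+a\big)
\]
with smooth $\omega_1>0$ and a smooth function $g$ with $\nabla_xg\ne0$. Where $h=0$, we have $\nu=\omega_1(G,1,\nabla_{\bar p}g)$ with $G:=\max_u\nabla_xg\cdot f$. Thus $G$ and $\nabla_{\bar p}g$ are locally constant on the fibers of the submersion $(x,\bar p)\mapsto(g(x,\bar p),\bar p)$. On a neighborhood with connected fibers, it follows that
\[
G=\Xi(g,\bar p),\qquad\nabla_{\bar p}g=Z(g,\bar p),
\]
with $\Xi$ Lipschitz and $Z$ smooth.

Set $b:=g(\cdot,\bar p_0)$ and $\psi:=\Xi(\cdot,\bar p_0)$. This gives the second line of~\eqref{eq:normal}. Along the segment from $\bar p_0$ to $\bar p$, the identity $\nabla_{\bar p}g=Z(g,\bar p)$ is a scalar differential equation for $g(x,\cdot)$ with initial value $b(x)$. The equation does not involve $x$. By uniqueness, $g(x,\bar p)=R(b(x),\bar p)$ for a smooth function $R$ with $\partial_1R>0$. Solving $R(\beta,\bar p)+a=0$ as $\beta=-\gamma(p)$ gives the first line of~\eqref{eq:normal}.
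\end{proof}

\begin{remark}
The signal~\eqref{eq:lambda} satisfies $-\bm\lambda(t+\tau)\le\Phi_\tau(-\bm\lambda(t))$. Hence $\dot{\bm\lambda}\ge-\psi(-\bm\lambda)$ wherever it is differentiable. With $\alpha=-\psi$, this is the rate condition of~\cite{WD}.
\end{remark}

\section{Construction of Near-Optimal Decoupled CBFs}

We now show that the exponent in Theorem~\ref{thm:lower} is attained in the case of full rank, under the following assumption.

\begin{assumption}\label{ass:rd}
The function $\nabla_xh(x,p)\cdot f(x,u)$ does not depend on $u\in\calU$, that is, the relative degree is at least two. Moreover, $\nabla_ph(x,p)\ne0$ whenever $p\in\calP$ and $h(x,p)=0$.
\end{assumption}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let a task satisfy Assumption~\ref{ass:rd}. For all small $\eps>0$, there is an $\eps$-tight design with locally Lipschitz $F$, order at most $C\eps^{-\kappa_d}$, and information at most $C\eps^{-\kappa_d}\log(1/\eps)$. For every schedule, $B_{\bm p}$ is a time-varying CBF in the Dini sense on $\calX$ with $\alpha(s)=s$.
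\end{theorem}

\begin{corollary}\label{cor:sharp}
If, in addition, the task surrounds a contested point of rank $d$, then for small $\eps$ the least information of an $\eps$-tight design lies between
\[
C^{-1}\eps^{-(1-2^{-d})}\quad\text{and}\quad C\eps^{-(1-2^{-d})}\log(1/\eps).
\]
\end{corollary}

\subsection{Convex Hulls of Curves}

The exponent comes from the following geometric fact.

\begin{lemma}\label{lem:hull}
Let $\Gamma\subset\R^{d+1}$ be a compact curve of length at most $L$, and let $\eta>0$. There is $S\subseteq\Gamma$ with $\#S\le C_d(1+(L/\eta)^{\kappa_d})$ such that
\[
\min_{z\in S}\xi\cdot z\le\min_{z\in\Gamma}\xi\cdot z+\eta\|\xi\|\qquad\forall\xi\in\R^{d+1}.
\]
The constant $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
If $L<\eta$, one point suffices, so let $L\ge\eta$. We prove the equivalent statement for maxima. By permuting and reflecting coordinates and taking a union of $2(d+1)$ sets, it suffices to treat $\xi=(1,\theta)$ with $\theta\in[-1,1]^d$.

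Given points $z_i\in\Gamma$, write $A_i(\theta):=(1,\theta)\cdot z_i$. Call a sequence $(z_i,\theta_i)_{i=1}^N$ in $\Gamma\times[-1,1]^d$ an \emph{$(\eta,\delta)$-chain} if, for every $i$,
\[
A_l(\theta_i)-A_i(\theta_i)\le\begin{cases}\delta&\text{for all }l,\\-\eta&\text{for }l<i.\end{cases}
\]
Build $S$ greedily. While there is a $\theta$ for which the maximum over $\Gamma$ exceeds that over $S$ by at least $\eta$, add a maximizer over $\Gamma$. This produces an $(\eta,0)$-chain. It therefore suffices to show that every $(\eta,\delta)$-chain with $\delta=6^{-d-1}\eta$ satisfies
\begin{equation}\label{eq:chain}
N\le C_d(L/\eta)^{\kappa_d}.
\end{equation}

We use induction on $d$. For $d=0$, the inequality $\delta<\eta$ forces $N\le1$. Let $d\ge1$ and $N\ge4$, and put $\varrho:=4L/N$. Order the points along the curve. Fewer than $N/4$ of the gaps exceed $\varrho$. Hence at least $N/2$ indices $i$ have a partner $j\ne i$ with $\|z_i-z_j\|\le\varrho$. For such a pair, define
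\[
D:=[A_j(\theta_j)-A_i(\theta_j)]+[A_i(\theta_i)-A_j(\theta_i)].
\]
One bracket is at least $\eta$, and both are at least $-\delta$. Also $D=(0,\theta_j-\theta_i)\cdot(z_j-z_i)$. Thus
\[
\eta-\delta\le D\le\varrho\|\theta_j-\theta_i\| .
\]
Furthermore, for every $l$,
\[
A_l(\theta_j)-A_i(\theta_j)\le\delta+A_j(\theta_j)-A_i(\theta_j)\le2\delta+D .
\]
Let $\theta=\theta_i+\tau(\theta_j-\theta_i)$ with $0\le\tau\le\delta/D$, and note that $\delta/D\le1/4$. Since $A_l-A_i$ is affine, interpolation between $\theta_i$ and $\theta_j$ gives
\begin{equation}\label{eq:segment}
A_l(\theta)-A_i(\theta)\le\begin{cases}3\delta&\text{for all }l,\\-\eta/2&\text{for }l<i.\end{cases}
\end{equation}

So~\eqref{eq:segment} holds on a segment of length at least $\delta/\varrho$. Along this segment, some coordinate varies by at least $a:=\delta/(\varrho\sqrt d)$. In particular, $a\le2$. The segment meets a hyperplane on which one coordinate is an integer multiple of $a$, and at most $4d/a$ such hyperplanes meet the cube. Assign $i$ to one that its segment meets, and replace $\theta_i$ by a point of the intersection.

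On each hyperplane, one coordinate of $\theta$ is fixed and can be absorbed into the constant term of the functions $A_i$. This maps $\Gamma$ linearly to a curve in $\R^d$ of length at most $2L$. By~\eqref{eq:segment}, the indices assigned to the hyperplane form an $(\eta/2,3\delta)$-chain for that curve. Since $3\delta=6^{-d}\eta/2$, the induction hypothesis applies and yields
\[
\frac N2\le\frac{4d}{a}\,C_{d-1}\Big(\frac{4L}\eta\Big)^{\kappa_{d-1}}\le\frac CN\Big(\frac L\eta\Big)^{1+\kappa_{d-1}} .
\]
As $\kappa_d=(1+\kappa_{d-1})/2$, this proves~\eqref{eq:chain}.
\end{proof}

\begin{remark}
The exponent is optimal. Join the points $(y^i,c^i)$ of Lemma~\ref{lem:lattice}, with $r=d$, in order of time. The resulting polygon has bounded length, and each vertex exceeds all others by $\delta/C$ in some unit direction. For a smaller tolerance of the same order, $S$ must contain a point on an edge adjacent to each vertex.
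\end{remark}

\subsection{Sampling the Schedule}

Let $\calP^+$ be a closed ball containing the $1$-neighborhood of $\calP$. A \emph{test function} is a function
\[
\phi(s,p):=h(\bm\varphi(s;t,x,\bm u),p),\qquad(s,p)\in[t,T]\times\calP^+,
\]
with $t\in[0,T]$, $x\in\calX$ and any input $\bm u$. All trajectories involved stay in one compact set. By Assumption~\ref{ass:rd}, $\partial_s\phi$ does not involve the input directly. Hence there are $M,\mu>0$ with the following properties. Every test function has a gradient that is bounded by $M$ and $M$-Lipschitz, and $\|\nabla\phi(s,p)\|\ge\mu$ whenever $p\in\calP$ and $|\phi(s,p)|\le\mu$.

For a schedule and a compact interval $I\subseteq[0,T]$, let $\Gamma_I:=\{(s,\bm p(s))\mid s\in I\}$.

\begin{lemma}\label{lem:sample}
For every $\eta>0$, there is $S\subseteq\Gamma_I$ with $\#S\le C(1+(|I|/\eta)^{\kappa_d})$ such that
\[
\min_S\phi\ge\ell\ \Rightarrow\ \min_{\Gamma_I}\phi\ge\ell-\eta
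\]
for all $|\ell|\le\mu/2$ and all test functions defined on $\Gamma_I$.
\end{lemma}

\begin{proof}
Let $K:=2M\sqrt{d+1}/\mu$. Cut $\Gamma_I$ into at most $C$ arcs of length at most $\min\{1/(4K),\mu/(2M)\}$. On each arc, fix a point $z_0$ and put it into $S$. For each signed coordinate vector $e$, the map
\[
\Psi_e(z):=z+K\|z-z_0\|^2e
\]
increases the length of the arc by a factor of at most $3/2$. Apply Lemma~\ref{lem:hull} to the image with tolerance $\eta/(2M)$, and add a preimage of each selected point to $S$. This gives the claimed size.

Let $\min_S\phi\ge\ell$, and let $z^*$ minimize $\phi$ on $\Gamma_I$. Consider an arc containing $z^*$. Since $z_0\in S$, we have $\phi(z^*)\ge\ell-\mu/2\ge-\mu$. We may assume $\phi(z^*)<\ell$. Then $\zeta:=\nabla\phi(z^*)$ satisfies $\mu\le\|\zeta\|\le M$. Choose $e$ with $\zeta\cdot e\ge\mu/\sqrt{d+1}$, and set
\[
\beta:=\frac{\zeta\cdot e}{1+2K(z^*-z_0)\cdot e},\qquad\xi:=\zeta-2K\beta(z^*-z_0).
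\]
Then $\xi\cdot e=\beta$, $K\beta\ge M$ and $\|\xi\|\le2M$. For $z$ on the arc, expanding the square gives
\begin{align*}
\xi\cdot(\Psi_e(z)-\Psi_e(z^*))&=\zeta\cdot(z-z^*)+K\beta\|z-z^*\|^2\\
&\ge\phi(z)-\phi(z^*).
\end{align*}
By Lemma~\ref{lem:hull}, the left-hand side is at most $\eta$ for some $z\in S$ on the arc. Hence $\phi(z^*)\ge\phi(z)-\eta\ge\ell-\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The samples must be renewed as time advances, and a renewal must not shrink the certified set. We arrange this with a dyadic hierarchy, similar to the merging of coresets in~\cite{AHV}. The offline function maximizes over a library of inputs, in the spirit of backup CBFs~\cite{Gurriet}.

\begin{proof}
\emph{Samples.} Put
\[
\eta_j:=2^{-j/2}\eps/14,\qquad m_j:=12\eta_j,
\]
and let $\eps$ be so small that $m_0\le\mu/8$. Let $J$ be the least nonnegative integer for which $\Delta:=2^{-J}T$ satisfies $M(1+v+\sqrt d)\Delta\le\eta_J$. Then $J\le C\log(1/\eps)$ and $\Delta\ge\eps^2/C$.

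Consider the dyadic subintervals $I$ of $[0,T]$ of length $2^{-j}T$, where $j=j(I)\le J$. If $j<J$, take the set of Lemma~\ref{lem:sample} with tolerance $\eta_j$. Round its points to the grid $(\Delta\mathbb Z)^{1+d}$, keeping the times in $I$, and call the result $S_I$. If $j=J$, let $S_I$ consist of the rounded right endpoint of $\Gamma_I$.

Let $\phi$ be a test function starting at time $t$, where either $I\subseteq[t,T]$, or $j=J$ and $t\in I$. Write $\Gamma:=\Gamma_{I\cap[t,T]}$. By Lemma~\ref{lem:sample} and the choice of $\Delta$, for $|\ell|\le\mu/4$,
\begin{gather}
\min_{S_I}\phi\ge\min_\Gamma\phi-\eta_j,\label{eq:P1}\\
\min_{S_I}\phi\ge\ell\ \Rightarrow\ \min_\Gamma\phi\ge\ell-2\eta_j.\label{eq:P2}
\end{gather}

\emph{Signals.} Let $[t_-,t_+]$ be an interval of level $J$, and let $t\in[t_-,t_+)$ or $t=t_+=T$. Let $\calI(t)$ consist of $[t_-,t_+]$ and the maximal dyadic subintervals of $[t_+,T]$. There is at most one of the latter at each level. Therefore the sets $S_I$ with $I\in\calI(t)$ contain in total at most
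\[
C\sum_{j=0}^J\big(1+2^{-j\kappa_d/2}\eps^{-\kappa_d}\big)\le C\eps^{-\kappa_d}
\]
points. The vector $\bm\lambda_{\bm p}(t)$ lists the time $t$ and the triples $(s,p,m_{j(I)})$ with $(s,p)\in S_I$ and $I\in\calI(t)$, padded to a fixed length by repetition. Each triple has at most $\eps^{-C}$ possible values. This proves the bounds on order and information.

\emph{Offline function.} The maps $(t,s,x)\mapsto\bm\varphi(s;t,x,\bm u)$ on $\{0\le t\le s\le T\}\times\calX$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, there is a finite set $\calL$ of inputs such that every test function is within $\eta_0$ of one with the same $(t,x)$ and an input in $\calL$. Extend these inputs by constants outside $[0,T]$. For $\lambda=(t,(s_i,p_i,\bar m_i)_i)$, define
\[
F(x,\lambda):=\mathrm e^{-t}\sat\max_{\bm u\in\calL}\min_i\big[h(\bm\varphi(s_i;t,x,\bm u),p_i)-\bar m_i\big],
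\]
where $\sat$ clips to $[-\mu/8,\mu/8]$. This function is locally Lipschitz and independent of the schedule.

\emph{Tightness.} Suppose $B_{\bm p}(t,x)\ge0$. Then one input in $\calL$ gives $\min_{S_I}\phi\ge m_{j(I)}$ for all $I\in\calI(t)$. These intervals cover $[t,T]$, so~\eqref{eq:P2} yields $V_{\bm p}(t,x)\ge0$. Conversely, suppose $V_{\bm p}(t,x)>\eps=14\eta_0$. Then some input in $\calL$ gives $\phi>13\eta_0$ on $\Gamma_{[t,T]}$. By~\eqref{eq:P1}, $\phi\ge m_0$ on every $S_I$ with $I\in\calI(t)$, and so $B_{\bm p}(t,x)\ge0$.

\emph{Upward jumps.} Let $t\in(0,T)$ be a multiple of $\Delta$, and fix $x\in\calX$ and $\bm u\in\calL$. Let $\ell$ be the clipped value of the inner minimum, evaluated at $(t,x)$ with the samples used just before $t$. We show that the clipped value with the new samples is at least $\ell$. This is clear if $\ell=-\mu/8$. Otherwise, $\min_{S_I}\phi\ge\ell+m_{j(I)}$ for every old interval $I$.

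Each $I'\in\calI(t)$ lies in an old interval $I\subseteq[t,T]$. If $I'=I$, nothing changes. If $I'\ne I$, then $j(I')>j:=j(I)$, and~\eqref{eq:P2} followed by~\eqref{eq:P1} gives
\[
\min_{S_{I'}}\phi\ge\ell+m_j-3\eta_j=\ell+9\eta_j\ge\ell+m_{j(I')} .
\]
Taking the maximum over $\calL$ shows that $B_{\bm p}$ can only jump upward.

\emph{Barrier inequality.} Fix $t<T$ and $x$. On a short interval $[t,t+\tau)$, the samples are constant and all inputs in $\calL$ are continuous. There, $\mathrm e^tB_{\bm p}$ is obtained from finitely many $C^1$ functions by maxima and minima, so its one-sided directional derivatives exist. Let $\bm u^*$ attain the maximum at $(t,x)$. The terms belonging to $\bm u^*$ are constant along the trajectory generated by $\bm u^*$. Hence $\mathrm e^tB_{\bm p}$ has a nonnegative derivative in the direction $(1,f(x,\bm u^*(t)))$. This is the inequality of Definition~\ref{def:cbf} with $\alpha(s)=s$.
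\end{proof}

\subsection{Discussion}

The proof also yields a safe controller. Apply the maximizing input until the next multiple of $\Delta$, and then maximize again. Then $B_{\bm p}\ge0$ is preserved while the state is in $\calX$. One may choose $\calX$ to contain all trajectories from a given bounded set.

The construction extends to any fixed number of constraints that satisfy Assumption~\ref{ass:rd} and have independent schedules. Choose $M$, $\mu$, $J$ and $\calL$ in common, and let the inner minimum run over the samples of all constraints. The proof is unchanged, and the orders add. One input serves all constraints, so no separate compatibility condition is needed.

The bounds concern what must be supplied online. The library $\calL$ can be very large, and we make no claim about the cost of computing or evaluating $F$. The signals constructed here are quantized, so Corollary~\ref{cor:sharp} concerns information and not the order of continuous designs. Finally, the lower bounds require accuracy for all speed-limited schedules. They do not apply to motions drawn from a fixed finite-dimensional model.

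\section{Examples}

\subsection{Single Integrator and a Growing Disc}

Let $\dot x=u$ in $\R^2$ and $h=\|x\|^2-p^2$ with $p>0$. If $\calU$ is the centered disc of radius $\bar u<v$, then $H=2\bar u\|x\|$. Condition~\eqref{eq:normal} holds with $b=\|x\|^2$, and a uniformly time-varying design is locally lossless.

Now take the box $\calU=[-2,2]^2$, which is one of the input sets in~\cite{WD}, and let $v>2\sqrt2$. Every boundary point is contested, and $H=4(|x_1|+|x_2|)$. The rank is one off the axes and diagonals. Thus no continuous design of finite order is lossless, and accuracy $\eps$ requires $\Omega(\eps^{-1/2})$ bits. The shape of the input set alone decides whether exact decoupling is possible.

\subsection{Uniformly Time-Varying Constraints of Higher Relative Degree}

Let $h=h_0(x)+p$, where $\dot h_0=h_1(x)$ does not depend on the input. Then $\nu=(h_1,1)$. A boundary point is contested and has rank one if $|h_1|<v$ and $\nabla h_0,\nabla h_1$ are linearly independent there. This includes a moving position bound for the double integrator and a moving angle bound for the pendulum. For tasks surrounding such a point, the least information is of order $\eps^{-1/2}$, up to a logarithmic factor.

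\subsection{Acceleration-Controlled Vehicle and a Moving Ball}

Let $\ddot q=a(q,\dot q,u)$ with $q\in\R^d$ and smooth $a$ of linear growth, and let $h=\|q-p\|^2-R^2$ with $R>0$. Assumption~\ref{ass:rd} holds. On the boundary, with $\hat n:=(q-p)/R$,
\[
\nu=2R\,(\hat n\cdot\dot q,\,-\hat n).
\]
A boundary point is contested if $|\hat n\cdot\dot q|<v$. The direction $\hat n$ and the normal velocity $\hat n\cdot\dot q$ can be varied independently, so the rank is $d$. For tasks surrounding such a point, Corollary~\ref{cor:sharp} gives the exponent $3/4$ in the plane and $7/8$ in space.

\section{Conclusion}

We determined when a fixed offline function and finitely many continuously assigned signals can recover the maximal safe set near a contested point. This is possible only under condition~\eqref{eq:normal}, and then the uniformly time-varying form of~\cite{WD} suffices. In every other case, the required information grows at least like $\eps^{-1/2}$. For constraints of relative degree at least two that satisfy Assumption~\ref{ass:rd} and have a contested point of full rank, the optimal exponent is $1-2^{-d}$, and it is attained by time-varying CBFs. The optimal exponents for relative degree one and for ranks $0<r<d$ remain open, as does the need for the logarithmic factor.

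\begin{thebibliography}{99}

\bibitem{Ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.

\bibitem{Fisac} J.~F. Fisac, M.~Chen, C.~J. Tomlin, and S.~S. Sastry, ``Reach-avoid problems with time-varying dynamics, targets and constraints,'' in \emph{Proc. HSCC}, 2015.

\bibitem{Lindemann} L.~Lindemann and D.~V. Dimarogonas, ``Control barrier functions for signal temporal logic tasks,'' \emph{IEEE Control Syst. Lett.}, vol.~3, 2019.

\bibitem{Borquez} J.~Borquez, K.~Nakamura, and S.~Bansal, ``Parameter-conditioned reachable sets for updating safety assurances online,'' in \emph{Proc. ICRA}, 2023.

\bibitem{Derajic} B.~Deraji\'c, S.~Bernhard, and W.~H\"onig, ``CN-CBF: Composite neural control barrier function for robot navigation in dynamic environments,'' arXiv:2603.06921, 2026.

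\bibitem{WD} A.~Wiltz and D.~V. Dimarogonas, ``On uniformly time-varying control barrier functions,'' arXiv:2509.15037, 2025.

\bibitem{LiuOzay} Z.~Liu and N.~Ozay, ``On the value of preview information for safety control,'' arXiv:2103.10625, 2021.

\bibitem{Vaskov} S.~Vaskov \emph{et al.}, ``Towards provably not-at-fault control of autonomous robots in arbitrary dynamic environments,'' arXiv:1902.02851, 2019.

\bibitem{Cohen} M.~H. Cohen, P.~Ong, P.~Mestres, and A.~D. Ames, ``Safety filtering with an infinite number of constraints,'' arXiv:2604.15477, 2026.

\bibitem{Gaubert} S.~Gaubert, W.~McEneaney, and Z.~Qu, ``Curse of dimensionality reduction in max-plus based approximation methods: Theoretical estimates and improved pruning algorithms,'' in \emph{Proc. CDC-ECC}, 2011.

\bibitem{Ancona} F.~Ancona, P.~Cannarsa, and K.~T. Nguyen, ``Quantitative compactness estimates for Hamilton--Jacobi equations,'' \emph{Arch. Ration. Mech. Anal.}, vol.~219, 2016.

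\bibitem{Dudley} R.~M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol.~10, 1974.

\bibitem{BI} E.~M. Bronshtein and L.~D. Ivanov, ``The approximation of convex sets by polyhedra,'' \emph{Siberian Math. J.}, vol.~16, 1975.

\bibitem{Ciripoi} D.~Ciripoi, N.~Kaihnsa, A.~L\"ohne, and B.~Sturmfels, ``Computing convex hulls of trajectories,'' arXiv:1810.03547, 2018.

\bibitem{Bjork} T.~Bj\"ork and L.~Svensson, ``On the existence of finite-dimensional realizations for nonlinear forward rate models,'' \emph{Math. Finance}, vol.~11, 2001.

\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Mach. Learn.}, vol.~18, 1995.

\bibitem{Wang} Q.-M. Wang, ``Isoparametric functions on Riemannian manifolds. I,'' \emph{Math. Ann.}, vol.~277, 1987.

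\bibitem{CS} P.~Cannarsa and C.~Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.

\bibitem{DHM} R.~A. DeVore, R.~Howard, and C.~Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol.~63, 1989.

\bibitem{AHV} P.~K. Agarwal, S.~Har-Peled, and K.~R. Varadarajan, ``Approximating extent measures of points,'' \emph{J. ACM}, vol.~51, 2004.

\bibitem{Gurriet} T.~Gurriet, M.~Mote, A.~D. Ames, and E.~Feron, ``An online approach to active set invariance,'' in \emph{Proc. CDC}, 2018.

\end{thebibliography}
\end{document}
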